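\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{A PTAS for TSP with disjoint convex neighborhoods in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean TSP with neighborhoods (TSPN), one asks for a shortest closed curve that meets each of $k$ given regions in the plane. We consider pairwise disjoint convex polygons, with segments and points allowed.

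Earlier approximation schemes for disjoint regions require them to be fat, or to be parallel segments of similar length. We give a deterministic PTAS for disjoint convex regions with no assumption on fatness, size or direction. It applies in particular to arbitrary disjoint line segments, whereas the problem is APX-hard if the segments may cross. This answers the convex case of Mitchell's question whether the TSPN with disjoint regions admits a PTAS. The non-convex case remains open.

The algorithm is a dynamic program over unions of boundedly many intervals in one linear order of the regions. Its analysis rests on a decomposition theorem for non-crossing chords on the two sides of a line.
\end{abstract}

\section{TSP among Convex Regions}

\subsection{Problem Definition and Background}

The TSPN was introduced by Arkin and Hassin \cite{arkin}. In this paper, its input is a set $\cR$ of $k\ge 2$ pairwise disjoint compact convex polygons with rational vertices, which may degenerate to segments or points. The number of bits of the input is $n$. A \textbf{tour} is a closed polygon $p_1\dots p_k$ with one vertex in each region. We write $|T|$ for the length of $T$ and $L^*$ for the length of a shortest tour.

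For points, there are the approximation schemes of Arora \cite{arora} and Mitchell \cite{mitchell-tsp}. For regions that may intersect, the problem is APX-hard \cite{deberg}, even if they are segments of almost equal length \cite{elb}. For disjoint connected regions, Mitchell \cite{mitchell-cfa} gave a constant-factor approximation. To our knowledge, no better ratio has been published for disjoint convex regions, or for disjoint segments of arbitrary lengths and directions.

Most approximation schemes assume fatness. Dumitrescu and Mitchell \cite{dumi} and Bodlaender et al.\ \cite{bodlaender} treat disjoint fat regions of comparable size. Chan and Jiang \cite{chan} allow a constant number of size classes in a doubling metric. Mitchell \cite{mitchell-ptas} proposed a guillotine scheme for disjoint fat regions of arbitrary sizes. Spirkl \cite{spirkl} found gaps in the analyses of \cite{dumi} and \cite{mitchell-ptas}, and closed those for unit disks. The revised version of \cite{mitchell-ptas} returns to these points and asks whether there is a PTAS for general disjoint regions. Without fatness, Ghaseminia and Salavatipour \cite{ghaseminia} obtained a PTAS for parallel segments whose lengths differ by at most a constant factor.

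Our starting point is an observation in \cite{spirkl}: two of the defects of the guillotine argument, in the charging scheme and in the treatment of external regions, disappear if the regions are convex. Connectivity remains an obstacle there, and fatness is still needed to bound the sum of the diameters. We show that, with a different decomposition, convexity and disjointness suffice for a PTAS (Theorem~\ref{thm:main}). None of the algorithms above is used as a subroutine.

We assume that $1/\eps$ is a sufficiently large integer. Constants hidden in $\Oh(\cdot)$ are absolute, and logarithms are binary.

\subsection{Outline of the Algorithm}

A dynamic program for the TSPN has to tell each subproblem which regions it must visit. We do this by means of a linear order of the regions.

\begin{definition}
A \textbf{hierarchy} on a finite set $V$ is a rooted binary tree of subsets of $V$ in which the root is $V$ and every inner node is the disjoint union of its two children.

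Let $\prec$ be a linear order on $\cR$. A tour has \textbf{width at most $b$} with respect to $\prec$ if there is a hierarchy on $\cR$ with singleton leaves, in which every set is a union of at most $b$ intervals of $\prec$ and also a union of at most $b$ intervals of the visiting order.
\end{definition}

This is essentially the width parameter for permutations of Ahal and Rabinovich \cite{ahal}. Suppose that we know a tour $S$ and a number $L\ge|S|$, and put $\delta=\eps L/k$. We will show the following.

\begin{enumerate}[(A)]
\item Either an optimal tour comes within distance $L/\eps$ of $S$, or a segment traversed twice is almost optimal.
\item In the first case, we can compute an order $\prec$ from $S$ such that some tour of length $L^*+\Oh(\eps L)$ has width bounded in terms of $\eps$.
\item An almost shortest tour of bounded width can be found in polynomial time.
\end{enumerate}

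We then replace $S$ by the new tour and repeat, as in the bootstrapping of Bateni et al.\ \cite{bateni}. Statements (A) and (C) are proved in Sections~\ref{sec:loc} and~\ref{sec:dp}, and the order is defined in Section~\ref{sec:screens}.

Statement (B) takes up the rest of the paper. We draw a simple closed curve that follows both the optimal tour and a network computed from $S$. Everything that ties distant parts of this curve together is represented by chords inside or outside of it. A chord can be given up at a price, and convexity keeps the sum of all prices proportional to $L$, with a factor depending only on $\eps$. Section~\ref{sec:chords} shows that giving up a small fraction of the chords is enough to decompose the curve. Section~\ref{sec:structure} turns this into a tour of bounded width.

\subsection{Localization}\label{sec:loc}

As pointed out in \cite{spirkl}, an optimal tour can be far from a given small set that meets all regions. For convex regions, this situation is easy.

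\begin{lemma}\label{lem:loc}
If an optimal tour $T$ has distance more than $L/\eps$ from $S$, then a tour of length $(1+\Oh(\eps))L^*$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Both tours have diameter at most $L$. Hence, among $\Oh(1/\eps)$ fixed rational directions, there is a direction $u$ that makes an angle $\Oh(\eps)$ with every vector from a point of $S$ to a point of $T$. Let $\ell$ be the line orthogonal to $u$ through a point of $T$ that minimizes $\langle\cdot,u\rangle$. It separates $S$ from $T$.

Every region contains a segment from $S$ to a point $v\in T$. This segment meets $\ell$ within distance $\Oh(\eps)|T|$ of the orthogonal projection of $v$. The projection of $T$ has length at most $|T|/2$, so a subsegment of $\ell$ of length $(1/2+\Oh(\eps))|T|$ meets all regions. A shortest segment of a given direction that meets all regions is found by linear programming.
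\end{proof}

\subsection{Screens}\label{sec:screens}

We use a Whitney decomposition for the function
\[
f(x)=\delta+\min\Bigl\{L/\eps,\ \min_{R\in\cR}\ \max_{y\in R}\|x-y\|_\infty\Bigr\},
\]
which is $1$-Lipschitz in the maximum norm. A \textbf{cell} is a maximal closed dyadic square $Q$ whose side length $s(Q)$ is at most one tenth of the value of $f$ at its center. The cells tile the plane. On the concentric square $3Q$ of side $3s(Q)$, the definition and maximality give
\[
8s(Q)\le f\le 22s(Q).
\]
In particular, cells that touch have comparable sizes, and every point lies in $\Oh(1)$ of the squares $3Q$.

\begin{lemma}\label{lem:cells}
The cells that meet a curve of length $\ell$ through a point $x$ have total side length $\Oh(\ell+f(x))$.
\end{lemma}

\begin{proof}
Let $Q$ meet the curve. If the curve stays in $3Q$, then $x\in3Q$. There are $\Oh(1)$ such cells, each of side at most $f(x)$. Otherwise the curve has length at least $s(Q)$ in $3Q$, and we sum over $Q$.
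\end{proof}

Let $\Gamma$ be the plane graph formed by the boundaries of the cells that meet $S$, with their corners as vertices. Its edges are called \textbf{screens}. The graph $\Gamma$ is connected and has length $\Oh(L/\eps)$. A screen through a point $x$ has length $\Theta(f(x))$, so there are $\Oh(k/\eps^2)$ screens, and they can be computed in polynomial time.

Every region $R$ receives a screen and a point on it, its \textbf{anchor}. If $R$ meets $\Gamma$, the anchor is any point of $R\cap\Gamma$. Otherwise $R$ lies inside a cell $Q$ that meets $S$. Then $10s(Q)\le\delta+s(Q)/2$, so $s(Q)\le\delta$. We call such a region \textbf{tiny} and put its anchor on $\partial Q$, distinct from all other anchors.

Call one side of each screen its \textbf{front}. A region is of \textbf{class 1} if it extends from the line of its screen at least as far to the front as to the back, and of \textbf{class 2} otherwise.

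Choose a spanning tree of $\Gamma$ and detach one end of every other screen. This gives a plane tree containing all screens. A walk around this tree, starting at a vertex, passes along every front once and thereby orders the anchors. The order $\prec$ lists first the regions of class 1 and then those of class 2, each in the order of their anchors.

\begin{theorem}[Bounded width]\label{thm:structure}
Let the regions be disjoint and convex, and let $\prec$ be obtained as above from a tour $S$ with $|S|\le L$. If $T$ is a tour with $|T|\le L$ and $\dist(S,T)\le L/\eps$, then there is a tour of length at most $|T|+\Oh(\eps L)$ that lies within distance $\Oh(L/\eps)$ of $S$ and has width at most $2^{\poly(1/\eps)}$ with respect to $\prec$.
\end{theorem}

The proof is given in Section~\ref{sec:structure}.

\subsection{Dynamic Programming}\label{sec:dp}

\begin{lemma}\label{lem:dp}
Given $\prec$, an integer $b$ and a square of side $\Oh(L/\eps)$ containing $S$, we can find in time $(k/\eps)^{\Oh(b)}n^{\Oh(1)}$ a tour that is at most $\Oh(\eps L)$ longer than any tour of width at most $b$ in the square.
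\end{lemma}

\begin{proof}
We may assume $b\le k$. Cover the square with a grid of spacing $\delta$. Choose one candidate point in every non-empty intersection of a region with a grid square. Moving the vertices of a tour to candidates preserves the width and costs $\Oh(k\delta)=\Oh(\eps L)$. Distances are likewise rounded to multiples of $\delta$.

A subproblem consists of a union $U$ of at most $b$ intervals of $\prec$ and of at most $b$ pairs of candidates. A solution is a system of polygonal paths with these pairs as ends, whose vertices comprise exactly one candidate from each region of $U$. There are $(k/\eps)^{\Oh(b)}$ subproblems, and we treat them by increasing $|U|$. For $|U|=1$, a solution is a single point. Otherwise we try all pairs of subproblems whose sets partition $U$, and all ways of joining their stored paths end to end by segments, and store the shortest result. Finally, we close up each single path stored for $U=\cR$ and return the best tour.

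Consider a tour of width at most $b$ through candidates. Each set of its hierarchy determines a subproblem, which is solved by the maximal subpaths of $p_1\dots p_k$ through the regions of that set. By induction along the hierarchy, the stored solution is no longer than these subpaths.
\end{proof}

\subsection{Result}

\begin{theorem}\label{thm:main}
For $k$ pairwise disjoint compact convex polygons in the plane, possibly segments or points, and for every $\eps>0$, a tour of length at most $(1+\eps)L^*$ can be computed deterministically in time $(k/\eps)^{2^{\poly(1/\eps)}}n^{\Oh(1)}$.
\end{theorem}

\begin{proof}
A smallest axis-parallel square meeting all regions can be found by linear programming, and its side is at most $L^*/2$. Visiting the regions inside this square in any order gives a tour $S$ with $|S|\le kL^*$.

Given $S$, let $L$ be a power of two with $|S|\le L\le4|S|$. Run the algorithms of Lemmas~\ref{lem:loc} and~\ref{lem:dp}, the latter with the width and the square provided by Theorem~\ref{thm:structure}. One of them returns a tour of length at most $L^*+\Oh(\eps)|S|$. Replace $S$ by the best tour found so far. After $\Oh(\log(k/\eps))$ rounds we have $|S|\le(1+\Oh(\eps))L^*$, and it remains to rescale $\eps$.
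\end{proof}

\section{Chords on Two Pages}\label{sec:chords}

This section is purely combinatorial.

\begin{definition}
A \textbf{book} consists of a finite linearly ordered set $V$ of points and a set of \textbf{chords}. A chord is a pair of points, has a non-negative weight and lies on one of two \textbf{pages}. Two chords on the same page have no common end, and their ends do not alternate in the order of $V$.
\end{definition}

\begin{theorem}\label{thm:chords}
For every $\gamma\in(0,1)$ there is a number $w=2^{\Oh(\gamma^{-4})}$ with the following property. In every book, one can delete chords carrying at most a $\gamma$-fraction of the weight and find a hierarchy on $V$ such that
\begin{enumerate}
\item every set of the hierarchy is a union of at most $w$ intervals,
\item no remaining chord has exactly one end in a set of the hierarchy, and
\item every leaf has at most $w$ points.
\end{enumerate}
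\end{theorem}

Baker's technique \cite{baker} gives bounded treewidth if one may also delete edges between consecutive points of $V$. Here only chords may be deleted, and the first condition limits how often the line itself is cut.

\subsection{Preliminaries}

Consider a partition of $V$ into intervals, called \textbf{pieces}. A \textbf{link} is the set of all chords on one page between two given distinct pieces, if this set is non-empty. Since chords on a page do not alternate, the ends of a link appear in opposite orders in its two pieces. For the same reason, different links on the same page have their ends in disjoint subintervals of a piece.

\begin{definition}
A partition is \textbf{clean} if every piece is incident with at most one link on each page. The pieces and links then form paths and even cycles, which we call \textbf{ribbons}.

A \textbf{tower} is a sequence $\cP_0,\cP_1,\dots$ of clean partitions, each refining the previous one, that begins with $\{V\}$ and ends with the singletons. It has \textbf{branching} at most $N$ if every piece is split into at most $N$ pieces on the next level. It has \textbf{length} at most $W$ if every ribbon has at most $W$ pieces.
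\end{definition}

Deleting chords keeps a partition clean. The two trivial partitions form a tower of branching $|V|$. We will reduce the length and the branching alternately.

Fix a tower. A link of $\cP_j$ is \textbf{new} if its two pieces lie in the same piece of $\cP_{j-1}$. Any other link is contained in a link of $\cP_{j-1}$, its \textbf{parent}.

Consider a cycle of $\cP_j$ without new links. The parents form a closed walk that alternates between the pages, so this walk runs around a cycle of $\cP_{j-1}$. It does so exactly once. Indeed, going around once permutes those pieces of our cycle that lie in a fixed piece of $\cP_{j-1}$. This permutation is composed of an even number of order-reversing maps, so it is increasing and hence the identity.

We \textbf{mark} one link of every cycle, level by level. If the cycle has a new link, we mark a new link. Otherwise we mark the unique link whose parent is marked. A link is \textbf{fresh} if it is new, or if it is unmarked and has a marked parent.

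\begin{lemma}\label{lem:fresh}
Every chord lies in a fresh link on at most two levels. If a path in a ribbon of $\cP_j$ has no fresh link, then the parents of its links form a path with the same number of pieces.
\end{lemma}

\begin{proof}
The link of a chord is new once. If it is unmarked on some level, it is unmarked on all later levels. This proves the first claim.

The parents in the second claim form a walk that alternates between the pages. If this walk repeats a piece, it runs around a whole cycle. The path then contains a link with a marked parent. This link is not fresh, so it is marked, and it lies on a cycle that runs around the parent cycle exactly once. But then the path itself repeats a piece.
\end{proof}

\subsection{Charging Scheme}

The next lemma shortens the ribbons at a cost that is independent of the number of levels. Its last step is the usual bound on the length of paths in a centered coloring, see \cite{nesetril}.

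\begin{lemma}\label{lem:short}
Let $r\ge2$ be an integer. By deleting an $\Oh(1/r)$-fraction of the weight, any tower can be given length at most $(3r)^{2r^2}$, without changing its partitions.
\end{lemma}

\begin{proof}
Give every fresh link of $\cP_j$ the \textbf{label} $j$, and every other link the label of its parent. Let $J$ contain each level independently with probability $1/r$. We delete all chords of the following fresh links. The rules refer to the tower before any deletion.
\begin{enumerate}[(i)]
\item In each ribbon, divide the fresh links into groups of $r$ consecutive ones and a remainder of fewer than $r$. Delete a lightest link of each group.
\item Delete every fresh link whose label is in $J$.
\item From each fresh link, follow its ribbon in both directions. Delete the link if, in some direction, one sees at least $r^2$ distinct labels and none of the first $r^2$ distinct labels is in $J$.
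\end{enumerate}
Rule (iii) applies to a given link with probability at most $2(1-1/r)^{r^2}\le2/r$. By Lemma~\ref{lem:fresh}, the expected fraction of the weight deleted by the three rules is $\Oh(1/r)$. Fix a set $J$ that achieves this bound.

Call a path in a ribbon \emph{surviving} if each of its links retains a chord. None of its labels is in $J$. Let $j$ be its largest label. By Lemma~\ref{lem:fresh}, passing to parents repeatedly gives a surviving path in $\cP_j$ with the same labels and the same number of pieces. This path contains a fresh link that was spared by (iii). It has fewer than $r^2$ distinct labels on either side of this link, and so fewer than $2r^2$ in total.

By (i), the path in $\cP_j$ has fewer than $3r$ links with label $j$. Removing them leaves at most $3r$ surviving paths with fewer distinct labels. By induction, a surviving path with $q$ distinct labels has at most $(3r)^q$ pieces.
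\end{proof}

\subsection{Grid}

When the ribbons are short, we can insert further levels into the tower and reduce its branching drastically.

\begin{lemma}\label{lem:refine}
Suppose that a book has a tower of branching at most $N$ and length at most $W$. Let $r\ge2$ be an integer and $D=\lceil rW\log(2NW)\rceil$. After deleting an $\Oh(1/r)$-fraction of the weight, the book has a tower of branching $D^{\Oh(r)}$.
\end{lemma}

\begin{proof}
Fix a level $j$ and a ribbon of $\cP_{j-1}$. Call its pieces \emph{columns}. Call the pieces and links of $\cP_j$ inside it \emph{atoms} and \emph{strings}; they form a book in their own right. We construct clean partitions between the columns and the atoms, deleting only fresh strings, and only an $\Oh(1/r)$-fraction of their weight. Doing this for all ribbons and levels proves the lemma, by Lemma~\ref{lem:fresh}. Partitions may be repeated so that all ribbons of a level take equally many steps. Scale the weights so that the fresh strings weigh $1$ in total; if they weigh $0$, the construction costs nothing.

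\emph{A common coordinate.} If we ignore the marked link, the columns form a path. Going along it, we assign a real value $\theta$ to every atom, strictly increasing and strictly decreasing on alternate columns, such that both ends of each string in an unmarked link have the same value. A string in the marked link that is not fresh lies on a cycle whose other strings are in unmarked links. Thus the ends of every string that is not fresh have the same value.

Let $\mu\le NW$ be the number of distinct values. Give each value a mass of $1/\mu$, and add the weight of each fresh string to the masses of the values at its two ends. Lay out intervals with these masses as lengths in $[0,3]$, in the order of the values, and replace each value by the midpoint of its interval. Distinct values now differ by at least $1/\mu$. Moreover:
\begin{quote}
$(*)$ If an interval of length $x$ contains at least two values, then the fresh strings with an end whose value lies in it weigh at most $2x$.
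\end{quote}
Indeed, the distance between the first and the last of these values is at least half their total mass. The \emph{span} of a string is the distance between the values of its ends. Strings of positive span are fresh.

\emph{Scales.} For $s\in\{0,\dots,r-1\}$ and $i\ge0$, put $\sigma_i=D^{-3(s+ri)}$. The sets $\bigcup_i(\sigma_i/D^3,\sigma_i]$ are disjoint for different $s$. Choose $s$ such that the strings with span in this set weigh at most $1/r$, and delete them. Let $q\le\log(2\mu)$ be the first index with $\sigma_q<1/\mu$.

Fix $i<q$ and put
\[
\sigma=\sigma_i,\qquad \tau=\sigma/D,\qquad g=\sigma/D^2.
\]
A \emph{slab} consists of the atoms of one column with values in $[a\sigma,(a+1)\sigma)$ for an integer $a$. A \emph{grain} is defined in the same way with $g$ in place of $\sigma$. We will construct a clean partition $\cQ_i$ that refines the slabs and consists of unions of grains, at cost $\Oh(W/D)$.

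Every string is either \emph{long}, with span more than $\sigma$, or \emph{short}, with span at most $g/D$. Delete the short strings whose ends have values in different intervals $[ag,(a+1)g)$. There are at most $3/g$ relevant multiples of $g$, and by $(*)$ each accounts for weight at most $4g/D$. The cost is therefore $\Oh(1/D)$. Now all short strings that leave a grain on a given page lead to one single grain, in the column adjacent on that page.

We start with the slabs and cut them only between grains. A string inside a piece is short and lies within a grain, so it is never cut. A link consists of short strings if its pieces belong to the same interval $[a\sigma,(a+1)\sigma)$, and of long strings otherwise.

\emph{Removing the excess.} For each piece and each page on which it has a link, count the number of these links minus one. The sum is the \emph{excess}; it is zero if and only if the partition is clean. There are $\Oh(W/\sigma)$ slabs, and the links on each page form a simple outerplanar graph. So the initial excess is $\Oh(W/\sigma)$.

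Suppose that $A$ and $B$ are consecutive links on the same page of a piece $I$. We \emph{separate} them as follows. If a grain of $I$ contains ends of both, delete all long strings with an end in this grain. By $(*)$ this costs at most $2g$, and afterwards the grain meets only one of the two links at most. If both links are still non-empty, cut $I$ between them at a grain boundary. In either case, the contribution of $I$ on this page drops by at least one.

The cut splits at most one link $C$, which lies on the other page. If it splits none, the excess has decreased, and we stop. Otherwise $C$ falls into two links $C'$ and $C''$. This leaves the contribution of $I$ on that page unchanged, but raises that of the other piece $I'$ of $C$ by one. If $C$ is long and one of $C',C''$ weighs less than $\tau$, we delete that part and stop; again the excess has decreased. In all other cases we go on to separate $C'$ and $C''$ in $I'$.

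Such a chain of separations ends, because each step but the last makes a new cut. Every chain lowers the excess, so after $\Oh(W/\sigma)$ chains the partition is clean. We pay at most $2g$ at the start of a chain and less than $\tau$ at its end. Continuing through a short link is free, since $C'$ and $C''$ then end in different grains of $I'$. Continuing through a long link costs at most $2g$. Each such continuation splits a set of fresh strings into two sets of weight at least $\tau$. These sets form a laminar family, so this happens at most $1/\tau$ times over all chains. The total cost is
\[
\Oh(1/D)+\Oh(W/\sigma)(2g+\tau)+2g/\tau=\Oh(W/D).
\]

\emph{The new levels.} All $q$ partitions together cost $\Oh(qW/D)=\Oh(1/r)$. The slabs of scale $i+1$ refine the grains of scale $i$. Hence the columns, $\cQ_0,\dots,\cQ_{q-1}$ and the atoms refine one another in this order. Comparing consecutive scales, and using $\sigma_q<1/\mu$ in the last step, shows that every piece is split into at most $3D^{3r+2}$ pieces.
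\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:chords}]
Let $r_0=\lceil C/\gamma\rceil$ for a large constant $C$, and start with the trivial tower. Given a tower of branching at most $N\ge2$, put $r=\max\{r_0,\lceil\log\log N\rceil\}$. Apply Lemma~\ref{lem:short} and then Lemma~\ref{lem:refine}. In the latter, $W$ and $D$ are $2^{\Oh(r^3)}$, so the new branching is $2^{\Oh(r^4)}$. The next value of $r$ is therefore at most $\max\{r_0,r/2\}$.

Stop after the first round with $r=r_0$, and apply Lemma~\ref{lem:short} once more. The deleted fractions are bounded by a geometric series and add up to $\Oh(1/r_0)\le\gamma$. The final tower has branching $N$ and length $W$ with $w:=NW=2^{\Oh(r_0^4)}$.

Regard the ribbons as sets of points. No remaining chord leaves a ribbon. Each ribbon is the union of some ribbons of the next level, which have at most $w$ pieces altogether. Splitting these off one at a time gives the hierarchy. Its leaves are the ribbons of the last level, which have at most $W$ points.
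\end{proof}

\section{Tours of Bounded Width}\label{sec:structure}

We now prove Theorem~\ref{thm:structure}. Nothing in this section has to be computed.

\subsection{Preliminaries}

Keep $f$, $\Gamma$ and $\prec$ fixed. Replace each region by its closed $\eta$-neighborhood, where $0<\eta\le\delta$ is so small that the regions stay disjoint. This does not affect the classes. Move the vertices of $T$ by less than $\eta$ so that no edge of $T$ is axis-parallel. Its length changes by $\Oh(\eps L)$.

Join every vertex of $\Gamma$ to a nearest point of $T$ by a segment, its \textbf{connector}. Let $K$ be the connected plane graph formed by $\Gamma$, $T$ and the connectors, with overlapping parts merged and crossings made into vertices.

For an edge $e$ of $K$ that is not part of $T$, let $d(e)$ be the length of $e$ plus its distance from $T$ in $K$. To \textbf{buy} $e$ means to add two copies of $e$ and of a shortest path from $e$ to $T$ to the tour. This costs $2d(e)$, and the result is again a closed walk.

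\begin{lemma}\label{lem:prices}
The length of $K$ and the sum of all $d(e)$ are $\Oh(L/\eps)$. An edge on the screen of a tiny region has $d(e)=\Oh(\delta)$.
\end{lemma}

\begin{proof}
Every $x\in K$ satisfies $\dist(x,T)=\Oh(f(x))$. Indeed, either a whole region lies within distance $\Oh(f(x))$ of $x$, or $f(x)\ge L/\eps$ and we use $\dist(x,T)=\Oh(L/\eps)$. Thus the connector of a vertex $u$ has length $\Oh(f(u))$. Since $f(u)$ is comparable to the length of a screen at $u$, the sum of these values is $\Oh(L/\eps)$. This bounds the length of $K$.

An interior point of a connector has a unique nearest point on $T$. So if two connectors meet outside $T$, one contains the other. It follows that every vertex $v\notin T$ of $K$ lies on $\Gamma$ and on a connector, has degree at most $6$, and has distance $\Oh(f(v))$ from $T$ in $K$. This gives the claim for tiny regions. A connector contains $\Oh(1)$ such vertices on the boundary of each cell. By Lemma~\ref{lem:cells}, the sum of $f(v)$ over these vertices on the connector of $u$ is $\Oh(f(u))$. Summing over $u$ bounds $\sum_e d(e)$.
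\end{proof}

Slide the anchors slightly along their screens, keeping their order, so that they are not vertices of $K$. In each region that is not tiny, choose a segment from the anchor to a point of $T$, its \textbf{spoke}. The spokes are pairwise disjoint. The two ends of a spoke can be varied on non-parallel segments. We may therefore assume that no spoke contains a vertex of $K$ or another anchor, and that no spoke is parallel to an edge of $K$.

The following argument by repeated coloring is familiar from conflict-free colorings \cite{even}.

\begin{lemma}\label{lem:pierce}
There is a number $h=\Oh(\eps^{-5})$ such that, after buying edges at cost $\Oh(\eps L)$, every subsegment of a spoke that meets $h$ edges outside $T$ meets a bought edge.
\end{lemma}

\begin{proof}
Start with the set $E$ of all edges outside $T$. Call two members of $E$ adjacent if they are consecutive members of $E$ along some spoke. This graph is planar, because the spokes are disjoint and the edges do not cross. Color it with four colors and remove from $E$ a color class of largest total $d$. This multiplies $\sum_{e\in E}d(e)$ by at most $3/4$. A subsegment that met $p$ members of $E$ still meets at least $\lfloor p/2\rfloor$.

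Repeat this $i$ times, where $i$ is minimal with $(3/4)^i\le\eps^2$. Buy the remaining edges and put $h=2^i$.
\end{proof}

We also buy every edge that carries the anchor of a tiny region, at total cost $\Oh(k\delta)=\Oh(\eps L)$. Discard the spokes that start on bought edges. Shorten every other spoke so that it ends on the first edge that is bought or part of $T$. It then meets at most $h$ edges of $K$.

\subsection{The Book}

Subdivide the plane tree of Section~\ref{sec:screens} at the vertices of $K$. Add the remaining edges of $K$ one at a time, each at a vertex that is already present, and detach its other end if that vertex is present too. Let $Z$ be the boundary of a thin neighborhood of the resulting plane tree. It is a simple closed curve that runs along both sides of every edge of $K$.

Choose a front for each edge that is not part of a screen. Regard each anchor as a point of $Z$ on the front of its edge. Since the added edges only insert detours into the walk around the tree, $Z$ passes the anchors in the order used to define $\prec$. We draw two kinds of chords.
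\begin{itemize}
\item A small disk around a vertex of $K$ meets $Z$ in some disjoint arcs. We connect all these arcs within the disk by disjoint curves that meet $Z$ only in their ends. These are the \textbf{joints}.
\item Extend or shorten each spoke slightly so that it starts and ends on the front of an edge. It meets $Z$ in at most $m:=2h$ points, which divide it into chords.
\end{itemize}
Let $V$ consist of the anchors, the ends of all chords, and a point on each of the arcs in the small disks. Order $V$ along $Z$, starting where the walk of Section~\ref{sec:screens} starts. With the inside and the outside of $Z$ as pages, we obtain a book.

The points of $V$ divide $Z$ into \textbf{$Z$-edges}. Together with the chords, they form a plane graph. The thickening serves only to fix this embedding: each point of $Z$ stands for a point of $K$, and lengths are measured in $K$. Thus $Z$ has twice the length of $K$, and joints have length zero.

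\subsection{Sentinels}

For an edge $e$ on which spokes start, the \textbf{bundle} $V_e$ is the set of all points of $V$ on these spokes. Its \textbf{base} is the shortest arc of the front of $e$ that contains their anchors. Different bundles are disjoint, and so are different bases. We want to represent each bundle by a bounded number of points. The first step is a sampling argument in the style of Clarkson and Shor \cite{clarkson}.

\begin{lemma}\label{lem:sparse}
There is an integer $c=\Oh(m)$ such that, for any $p$ bundles and any partition of $V$ into $t$ intervals, at most $c(p+t)$ pairs of a bundle and an interval intersect.
\end{lemma}

\begin{proof}
Regard the intervals as disjoint arcs of $Z$. They cut the bases into at most $p+t$ \emph{parts}. In particular, there are at most $p+t$ pairs in which the interval meets the base. Let $E$ be the number of other intersecting pairs. For each of them, fix an initial portion of a spoke of the bundle that ends at its first point in the interval.

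Select every part and every interval independently with probability $1/m$. Keep a portion if its initial part and its final interval are selected, while no other part or interval containing one of its points before the last is selected. This has probability at least $m^{-2}(1-1/m)^{2m}\ge1/(16m^2)$.

The selected intervals and the selected parts outside them are disjoint arcs. The kept portions join distinct pairs of these arcs and do not meet them otherwise. They are pairwise disjoint, as no two portions of one spoke can both be kept. So they form a simple planar graph. Taking expectations gives $E/(16m^2)\le3(p+2t)/m$.
\end{proof}

\begin{lemma}\label{lem:sentinels}
One can choose at most $8c$ points of each bundle, its \textbf{sentinels}, such that every interval of $V$ meets at most $2c$ bundles of which it contains no sentinel.
\end{lemma}

\begin{proof}
We process the bundles one by one. Suppose that $p\ge1$ of them are left. Partition $V$ greedily into $t$ intervals, each meeting exactly $2c$ of the remaining bundles, except that the last may meet fewer. Lemma~\ref{lem:sparse} gives $2c(t-1)\le c(p+t)$, so $t\le3p$, and there are at most $4cp$ intersecting pairs. Choose a bundle that meets at most $4c$ intervals. Its sentinels are its first and its last point in each of them.

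Now let $J$ be an interval. Among the bundles that meet $J$ but have no sentinel in $J$, consider the one processed first. Let $I$ be an interval of its partition that contains one of its points in $J$. Its two sentinels in $I$ lie on different sides of $J$, so $J\subseteq I$. All bundles in question were still left at that time and meet $I$. Hence there are at most $2c$ of them.
\end{proof}

\subsection{Charging Scheme}

\begin{definition}
A \textbf{comb} consists of all regions of one class whose spokes start on one edge $e$, in the order $\prec$. Its \textbf{major side} is the front of $e$ for class 1 and the back for class 2; the other side is the \textbf{minor side}. A region of the comb is \textbf{major} or \textbf{minor} according to the side into which its spoke points.

The \textbf{leader} of a minor region is the last major region before it in the comb, if there is one. A minor region is \textbf{inner} if it is neither the first nor the last minor region of the comb.
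\end{definition}

Every region extends at least as far to the major side as to the minor side. Since the regions are convex and disjoint, they cannot fan out on the minor side. This fact takes the place of the packing lemma for fat regions.

\begin{lemma}\label{lem:width}
Let $R_1,\dots,R_p$ be the minor regions of a comb on $e$. There are numbers $u(R_2),\dots,u(R_{p-1})\ge0$ of sum at most $|e|$ with the following property. If $1<i\le j<p$ and a line parallel to $e$ in the closed minor side meets $R_i,\dots,R_j$, then it meets them in this order, within a segment of length at most $2(u(R_i)+\dots+u(R_j))$.
\end{lemma}

\begin{proof}
Choose coordinates in which $e$ lies on the line $x=0$, the minor side is $x\ge0$ and the anchors ascend. A line that strictly separates $R_i$ from $R_{i+1}$ is not vertical. So it is the graph of an affine function $\ell_i$, with $R_i$ below and $R_{i+1}$ above it. Put $g_i=\ell_i-\ell_{i-1}$ and $u(R_i)=g_i(0)$. All these lines cross $e$, so the sum is at most $|e|$.

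If an inner region $R_i$ has a point of abscissa $x\ge0$, it also has one of abscissa $-x$. Hence $g_i(-x)\ge0$ and $g_i(x)\le2g_i(0)$. At abscissa $x$, the regions $R_i,\dots,R_j$ lie in order between $\ell_{i-1}(x)$ and $\ell_j(x)$, and the difference of these two values is $g_i(x)+\dots+g_j(x)$.
\end{proof}

We now assign weights to the chords.

\emph{Spokes.} An inner minor region $R$ contributes $u(R)$ to the weight of its own spoke and also to that of its leader. A spoke that starts on $e$ and contains a sentinel receives an additional weight $d(e)$. Every chord of a spoke gets the full weight of the spoke. By Lemma~\ref{lem:prices}, these chords weigh at most
\[
m\sum_e\bigl(4|e|+8c\,d(e)\bigr)=\Oh(m^2L/\eps).
\]

\emph{Joints.} The joints alone divide each page into faces, whose adjacency graph is a tree. Root this tree arbitrarily. Each joint then separates a parent face from a child face. Its weight is the length of the part of $Z$ on the boundary of the child face. The joints weigh at most $2|Z|=\Oh(L/\eps)$ in total.

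Apply Theorem~\ref{thm:chords} with $\gamma=\eps^2/m^2$. The deleted chords weigh $\Oh(\eps L)$, and we obtain a hierarchy on $V$ with $w=2^{\poly(1/\eps)}$. Call a spoke, and its region, \textbf{broken} if one of its chords is deleted. The broken spokes have total weight $\Oh(\eps L)$.

\subsection{Connectivity}

Buy every edge $e$ for which a sentinel of $V_e$ lies on a broken spoke. This costs $\Oh(\eps L)$.

\begin{lemma}\label{lem:reroute}
There is a connected Eulerian multigraph $H$ of length at most $|T|+\Oh(\eps L)$ that uses only $Z$-edges and remaining joints, each at most twice. It contains the front of every edge that is bought or part of $T$. Outside the small disks, it contains each front either entirely or not at all.
\end{lemma}

\begin{proof}
The tour $T$ and all purchases form a closed walk in $K$. Follow it along the fronts, using joints and $Z$-edges within the small disks to pass from one front to the next. This gives a connected Eulerian multigraph of the same length.

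On each page, process the deleted joints from the root downwards. If the current multigraph uses such a joint, remove all its copies. Instead, add the rest of the boundary of its child face, once if the number of copies was odd and twice if it was even. This preserves connectivity and all parities, and costs at most twice the weight of the joint. The joints that are added lie further from the root, so in the end no deleted joint is used.

No $Z$-edge was removed, and all added arcs of $Z$ end in the small disks. Finally, remove pairs of parallel copies until all multiplicities are at most two.
\end{proof}

We extend $H$ by a vertex $z_R$ for each region $R$. This vertex has a position in the plane and an \textbf{address} in $V$. The address will decide to which sets of the hierarchy $R$ belongs.

If the anchor of $R$ lies on $H$, it is both the position and the address of $z_R$, and we join $z_R$ to it. This includes all tiny regions.

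The other regions form whole combs, which we call \textbf{open}. The edge of an open comb was not bought, and its base is disjoint from $H$. For a region $R$ of an open comb, let $v_R$ be the first point of its spoke on $H$. It exists because the spoke ends on $H$. The addresses are as follows.
\begin{itemize}
\item A major region $R$ has address $v_R$.
\item A minor region with a broken leader $P$ has address $v_P$.
\item Every other minor region has its anchor as address.
\end{itemize}

An inner minor region is \textbf{displaced} if it is broken or has a broken leader. If $R$ is not displaced, we put $z_R$ at $v_R$ and join it to $v_R$.

A \textbf{run} is a maximal sequence of displaced regions that are consecutive among the minor regions of a comb. In each run, choose a region $R^*$ for which $v_{R^*}$ is closest to the line of the edge $e$ of the comb. The parallel to $e$ through $v_{R^*}$ meets all spokes of the run. We put the vertices $z_R$ at these intersection points, join consecutive ones, and join $z_{R^*}$ to $v_{R^*}$.

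All new edges are doubled, so the resulting multigraph $H'$ is connected and Eulerian. Only the edges along runs have positive length. By Lemma~\ref{lem:width}, their total length is at most $4\sum u(R)$, summed over the displaced regions. Each term $u(R)$ is part of the weight of a broken spoke. Hence $H'$ has length at most $|T|+\Oh(\eps L)$.

Take an Euler tour of $H'$, keep one occurrence of each $z_R$, and shortcut the rest. Every $z_R$ is within distance $\Oh(\delta)$ of the original region $R$. Moving it there gives a tour $T'$ of length at most $|T|+\Oh(\eps L)$, which lies within distance $\Oh(L/\eps)$ of $S$.

\subsection{Width}

Fix a set $X$ of the hierarchy on $V$. Color the points of $X$ red and all other points blue. The region $R$ and its vertex $z_R$ take the color of their address. There are at most $2w+1$ maximal monochromatic intervals in $V$ and at most $2w$ bichromatic $Z$-edges. The remaining joints and the unbroken spokes are monochromatic.

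The next lemma is a topological counterpart of the interval argument for external regions in \cite{mitchell-ptas,spirkl}.

\begin{lemma}\label{lem:alternation}
Along the major regions of an open comb, the color of $v_R$ changes $\Oh(w)$ times. The same holds along the minor regions.
\end{lemma}

\begin{proof}
Removing the bichromatic $Z$-edges from $H$ leaves at most $2w+1$ components, each monochromatic. Consider four spokes that leave the base in order and on the same side, and follow them to their first points $v_1,\dots,v_4$ on $H$. Suppose that $v_1,v_3$ lie in one component and $v_2,v_4$ in another.

The first and third spokes, the part of the base between them and a path in the first component form a simple closed curve. Since the spokes are disjoint and do not return to the base, and since the base is disjoint from $H$, this curve separates $v_2$ from $v_4$. But it avoids the second component, a contradiction.

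So the sequence of components has no subsequence of the form $abab$. Such a sequence over $t$ symbols has at most $2t-1$ maximal constant blocks \cite{davenport}.
\end{proof}

\begin{lemma}\label{lem:comb}
Along an open comb, the color of the regions changes $\Oh(w)$ times, and $\Oh(w)$ of the edges added for the comb are bichromatic.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:alternation}, we can split the comb into $\Oh(w)$ stretches such that each of the following sets is monochromatic within a stretch: the anchors, the points $v_R$ of the major regions, and the points $v_R$ of the minor regions. Split each stretch once more, just before its first major region.

We claim that the addresses in a stretch have one color. If the stretch has no major region, its regions have the same leader or none. Then the addresses are all equal or all anchors. Otherwise the stretch begins with a major region and contains the leaders of its minor regions. If the points $v_R$ of its major regions have the color of the anchors, the claim is clear. If not, all its major regions are broken, and every address is one of these points. This proves the claim and the first assertion.

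An edge along a run joins consecutive minor regions. It can only be bichromatic if they lie in different stretches, which happens $\Oh(w)$ times.

Now suppose that an edge $z_Rv_R$ is bichromatic. Then $R$ is minor, and in its stretch the addresses differ in color from the points $v_{R'}$ of the minor regions $R'$. An inner minor region $R'$ that is not displaced is unbroken and has its anchor as address, so its address has the color of $v_{R'}$. Hence all inner minor regions of this stretch are displaced, and they belong to a single run. The stretch therefore has at most three doubled edges of this kind: one for the run, and one each for the first and last minor regions of the comb.
\end{proof}

\begin{lemma}\label{lem:cut}
The red regions form $\Oh(cw^2)$ intervals of $\prec$, and $H'$ has $\Oh(cw^2)$ bichromatic edges.
\end{lemma}

\begin{proof}
Call an open comb on the edge $e$ \emph{regular} if the base of $V_e$ is monochromatic and every maximal monochromatic interval that meets $V_e$ contains one of its sentinels. The bases are disjoint, so by Lemma~\ref{lem:sentinels} only $\Oh(cw)$ open combs are not regular.

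Consider a regular comb. Since $e$ was not bought, the sentinels of $V_e$ lie on unbroken spokes and have the color of the base. Thus all of $V_e$ has this color. Consequently, every region of the comb has the color of its anchor, and no edge added for the comb is bichromatic. The same is true for the regions whose anchors lie on $H$.

Along $\prec$, the color of the anchors changes $\Oh(w)$ times. Each open comb is an interval of $\prec$, and $H$ has at most $4w$ bichromatic edges. Applying Lemma~\ref{lem:comb} to the combs that are not regular gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
It remains to bound the width of $T'$. If $\beta$ edges leave a set of vertices of $H'$, then the Euler tour enters this set at most $\beta/2$ times. So the regions $R$ with $z_R$ in the set form at most $\beta/2+1$ intervals of the visiting order.

Replace each set $X$ of the hierarchy on $V$ by the set of regions with address in $X$, and suppress empty and repeated sets. By Lemma~\ref{lem:cut}, this is a hierarchy on $\cR$ whose sets consist of $\Oh(cw^2)$ intervals in both orders.

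We still have to split the leaves. Each leaf involves at most $w$ addresses. The regions with a given address are either a single region, or a broken major region together with the regions it leads. Such a group is an interval of $\prec$. Apart from at most three regions, it lies in one run. Hence only $\Oh(1)$ edges of $H'$ leave the vertices $z_R$ of any subinterval of a group. Split off the regions of a leaf one at a time in the order $\prec$. Every set that arises is a union of at most $w$ such subintervals, so it consists of $\Oh(w)$ intervals in both orders.

Thus $T'$ has width $\Oh(cw^2)=2^{\poly(1/\eps)}$.
\end{proof}

\section{Conclusion}

The TSPN admits a PTAS for pairwise disjoint convex polygons in the plane, regardless of their sizes, directions and aspect ratios. Disjointness cannot be dropped unless $P=NP$, even for segments \cite{elb}. The exponent of our running time is exponential in a power of $1/\eps$, and we have not tried to optimize it. A better bound on $w$ in Theorem~\ref{thm:chords} would improve it without any change to the algorithm.

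Apart from localization and the initial tour, convexity is used in two places. It provides straight spokes, which meet each edge of $K$ at most once, and it gives Lemma~\ref{lem:width}. For general connected regions the lemma fails, since they may fan out on both sides of a screen. Our proof therefore does not cover non-convex regions, fat or not, and Mitchell's question for arbitrary disjoint connected regions remains open.

\end{document}
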